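# Dimension-Free Convergence Criteria for the Ulm-like Cayley Transform Method for Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give two convergence criteria with absolute constants for the Ulm-like Cayley transform method of Shen and Li. First, the unchanged method converges R-quadratically if the initial approximate inverse has residual $\mu<1$ and the initial error is at most $(1-\mu)\gamma/(120\kappa)$. Here $\gamma$ is the least gap between different prescribed eigenvalues, and $\kappa$ is a norm of the inverse of the initial Jacobian. This radius has the optimal worst-case order. Second, if the eigenvalues are distinct and the matrices are sparse, or decay off the diagonal, in the initial basis, then the least gap can be replaced by a weighted geometric mean of gaps. With a cut-off in the Cayley transform, the resulting threshold is optimal up to an absolute factor on a family of tridiagonal problems. For banded additive problems of order $n$, and a suitable numbering of the eigenvalues, the admissible off-diagonal part has size of order $n\gamma$ instead of $\gamma$.*

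**Keywords.** *inverse eigenvalue problem, Ulm's method, Cayley transform, convergence radius, small divisors.*

## 1 Introduction

Let $A_0,A_1,\dots,A_n$ be real symmetric $n\times n$ matrices. For $\mathbf c\in\mathbb R^n$ put
$$A(\mathbf c)=A_0+L(\mathbf c),\qquad L(\mathbf c)=\sum_{j=1}^n c_jA_j. \tag{1.1}$$
Given real numbers $\lambda_1^*,\dots,\lambda_n^*$, not all equal, the inverse eigenvalue problem (IEP) asks for a vector $\mathbf c^*$, called a solution, such that these numbers are the eigenvalues of $A(\mathbf c^*)$. The problem is *additive* if $L(\mathbf c)=\operatorname{Diag}(\mathbf c)$. Applications are surveyed in [7]. Throughout,
$$\gamma=\min\{|\lambda_i^*-\lambda_j^*|:\ \lambda_i^*\ne\lambda_j^*\}.$$

The Cayley transform method [10] and its inexact version [3] solve a Jacobian equation at each step. Shen and Li [18] removed this equation by updating an approximate inverse $B_k$ in the manner of Ulm and Moser [13, 15, 20]. Their main theorem gives local R-quadratic convergence when the eigenvalues are distinct and the Jacobian $J_*$ at $\mathbf c^*$ is nonsingular. Multiple eigenvalues were treated later under nonsingularity assumptions [1, 19], and two-step methods reach cubic order [14, 21].

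These local results leave open how good the initial data must be for a large problem. The radius produced by the proof in [18] is less than
$$\Big(8n\rho_0\|J_*^{-1}\|\max_j\|A_j\|\Big)^{-2},$$
where $\rho_0$ is a Lipschitz constant of the eigenvectors. It is further limited by $\max_i|\lambda_i^*|$, and the residual of $B_0$ must be as small as the radius. The classical solvability conditions [5, 12] require $\gamma$ to dominate the off-diagonal part of the data.

The purpose of this paper is to determine the order of the radius, and then to show how structure allows one to pass beyond the least gap.

1. For the unchanged method, Theorem 3.1 admits every residual $\mu<1$ and gives the radius $(1-\mu)\gamma/(120\kappa)$, where $\kappa$ measures the inverse of the initial Jacobian. Neither $n$ nor the size of the spectrum appears, and multiple eigenvalues are allowed. Corollary 3.1 contains the theorem of [18], and Example 4.1 shows that its radius has the optimal worst-case order.
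2. For distinct eigenvalues and data with off-diagonal decay in the initial basis, Theorem 3.2 replaces $\gamma$ by $\Gamma=\gamma_0^{1/2}\gamma_1^{1/4}\gamma_2^{1/8}\cdots$. In the version with a cut-off, $\gamma_k$ is the least gap between indices at distance less than $2^{k+1}$. Existence of a solution is part of the conclusion. In the tridiagonal family of Example 4.2, the method converges when the off-diagonal part is below $\Gamma/250$, and no solution exists above $6\Gamma$.
3. For an additive problem of bandwidth $b$ with any distinct eigenvalues, suitably numbered, the method with a cut-off converges when the off-diagonal absolute row sums are below $n\gamma/(48000b)$. For sparsity graphs of bounded degree, only a power of $\log n$ is lost (Corollary 3.3).

The closest antecedents of the second result are due to Craig [8] and Pöschel [16]. They solved additive problems on infinite lattices by KAM iterations under small-divisor conditions, so the discovery that no uniform gap is needed is theirs. The cut-off goes back to Arnold [2], and $\log(1/\Gamma)$ is a sum of Brjuno's type [6]. For the role of such sums in radii of analytic linearization, see [11, 22]. To our knowledge, the new points in the second and third results are a threshold sharp up to an absolute factor, its validity for general graphs and affine families with an iteration that solves no Jacobian equation, and the consequence for arbitrary distinct eigenvalues. The order of convergence that we prove remains two.

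## 2 Ulm-like Cayley transform method

Let $\|\cdot\|$ be the Euclidean or spectral norm and $\|\cdot\|_\infty$ the maximum norm. Write $\operatorname{dg}(M)$ for the vector of diagonal entries of $M$. Put $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_n^*)^T$ and $\Lambda=\operatorname{Diag}(\boldsymbol\lambda^*)$.

Parameters are measured in any norm $\|\cdot\|_A$ such that
$$\|L(\mathbf h)\|\le\|\mathbf h\|_A\quad\text{for each }\mathbf h\in\mathbb R^n. \tag{2.1}$$
The same symbol denotes the induced matrix norm. One may take a multiple of the Euclidean norm, or $\|L(\mathbf h)\|$ itself if $L$ is injective.

For an orthogonal matrix $P$, define the approximate Jacobian by $J(P)\mathbf h=\operatorname{dg}(P^TL(\mathbf h)P)$. For orthogonal $P$ and $P'$, (2.1) gives
$$\|J(P)\mathbf h\|_\infty\le\|\mathbf h\|_A,\qquad \|(J(P)-J(P'))\mathbf h\|_\infty\le2\|P-P'\|\,\|\mathbf h\|_A. \tag{2.2}$$
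If $J(P)$ is invertible, set
$$\kappa(P)=\max\{\|J(P)^{-1}\mathbf x\|_A:\ \|\mathbf x\|_\infty\le1\}.$$
Then $\kappa(P)\ge1$ by (2.2). If moreover $2\kappa(P)\|P-P'\|<1$, the Neumann series shows that $J(P')$ is invertible and
$$\kappa(P')\le\frac{\kappa(P)}{1-2\kappa(P)\|P-P'\|}. \tag{2.3}$$

Let $\mathcal DM$ be the matrix obtained from $M$ by keeping only the entries with $\lambda_i^*=\lambda_j^*$. It consists of diagonal blocks of $M$, so $\|\mathcal DM\|\le\|M\|$. Define
$$[\mathcal Y(M)]_{ij}=\begin{cases}M_{ij}/(\lambda_j^*-\lambda_i^*),&\lambda_i^*\ne\lambda_j^*,\\ 0,&\lambda_i^*=\lambda_j^*.\end{cases}$$
The following is the method of [18], with the usual rule for multiple eigenvalues [10, 19].

**Algorithm 1: Ulm-like Cayley transform method**

1. Number the $\lambda_i^*$ in nondecreasing order. Given $\mathbf c^0$ and $B_0$, let $P_0$ be an orthogonal matrix of eigenvectors of $A(\mathbf c^0)$, ordered in the same way. Put $J_0=J(P_0)$.
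2. For $k=0,1,\dots$, do:

   (a) Form $\mathbf f_k=\operatorname{dg}(P_k^TA(\mathbf c^k)P_k)-\boldsymbol\lambda^*$ and $\mathbf c^{k+1}=\mathbf c^k-B_k\mathbf f_k$.

   (b) Form $M_k=P_k^TA(\mathbf c^{k+1})P_k-\Lambda$ and $Y_k=\mathcal Y(M_k)$.

   (c) Compute $P_{k+1}=P_k(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$.

   (d) Form $J_{k+1}=J(P_{k+1})$ and $B_{k+1}=2B_k-B_kJ_{k+1}B_k$.

When the initial error exceeds $\gamma$, the eigenvectors of $A(\mathbf c^0)$ can be a poor starting basis. We therefore allow other choices of $P_0$. We also allow rotations between distant indices to be postponed. Let $d$ be a finite pseudometric on $\{1,\dots,n\}$, for instance the distance in a sparsity graph.

**Algorithm 2: Ulm-like Cayley transform method with cut-off**

1. Number the $\lambda_i^*$ in any order. Choose $\mathbf c^0$, $B_0$, an orthogonal matrix $P_0$, and cut-offs $\ell_k\in[2^{k+1},\infty]$. Put $J_0=J(P_0)$.
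2. Perform Step 2 of Algorithm 1, replacing $[Y_k]_{ij}$ by zero whenever $d(i,j)\ge\ell_k$.

**Remark 2.1.** *If all $\ell_k=\infty$, the two algorithms differ only in their initialization. In both, $Y_k$ is skew-symmetric, so every step is defined and every $P_k$ is orthogonal. With $R_k=I-B_kJ_k$, step (d) gives*
$$R_{k+1}=(I-B_kJ_{k+1})^2=\big(R_k-B_k(J_{k+1}-J_k)\big)^2. \tag{2.4}$$

To measure decay, for $w\ge1$ let
$$N_w(M)=\big\|\big(|M_{ij}|\,w^{d(i,j)}\big)_{i,j}\big\|.$$
The spectral norm is monotone on entrywise nonnegative matrices, and $d$ satisfies the triangle inequality. Hence $N_w$ is a submultiplicative norm, invariant under transposition and nondecreasing in $w$ and in each $|M_{ij}|$. Also $\|M\|\le N_w(M)$, with equality for diagonal $M$. For symmetric $M$, $N_1(M)$ is at most the largest absolute row sum.

## 3 Convergence analysis

We need four lemmas. The first uses the Fourier method of Bhatia, Davis and McIntosh [4]; we include a short proof.

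**Lemma 3.1.** *For every matrix $M$, $\|\mathcal Y(M)\|\le 5\|M\|/(3\gamma)$.*

*Proof.* Let $\varphi(x)=x$ for $|x|\le1$ and $\varphi(x)=1/x$ otherwise. Then $\int(\varphi^2+\varphi'^2)=16/3$. Write $\varphi(x)=\int\psi(t)e^{\mathrm ixt}dt$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\Big(\int|\psi|\Big)^2\le\pi\int(1+t^2)|\psi(t)|^2dt=\frac83<\Big(\frac53\Big)^2.$$
In particular, the representation of $\varphi$ holds at every point. Since $[\mathcal Y(M)]_{ij}=\gamma^{-1}\varphi((\lambda_j^*-\lambda_i^*)/\gamma)M_{ij}$, we have
$$\mathcal Y(M)=\frac1\gamma\int\psi(t)\,e^{-\mathrm it\Lambda/\gamma}Me^{\mathrm it\Lambda/\gamma}\,dt.$$
The exponentials are unitary, and the bound follows. □

**Lemma 3.2.** *Let $\mathbf c^*$ be a solution, let $P$ be orthogonal, and put $Z=P^TA(\mathbf c^*)P-\Lambda$. If $\|Z\|\le\gamma/10$, then there is an orthogonal $Q$ with $Q^TA(\mathbf c^*)Q=\Lambda$ such that*
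$$\|P-Q\|\le\frac{2\|Z\|}{\gamma}.\qquad\text{Moreover,}\qquad\|\mathcal DZ\|\le\frac{2\|Z\|^2}{\gamma}.$$

*Proof.* Take an orthogonal $Q$ with $Q^TA(\mathbf c^*)Q=\Lambda$ and put $W=P^TQ$. We may multiply $Q$ on the right by any orthogonal matrix commuting with $\Lambda$. Using the polar decomposition of each block, we can thus make $\mathcal DW$ symmetric positive semidefinite.

From $ZW=W\Lambda-\Lambda W$ we obtain
$$W-\mathcal DW=\mathcal Y(ZW),\qquad\mathcal D(ZW)=0.$$
By Lemma 3.1, $s:=\|W-\mathcal DW\|\le5\|Z\|/(3\gamma)\le1/6$. If a unit vector $\mathbf x$ is supported in one block, then $(\mathcal DW)\mathbf x$ and $(W-\mathcal DW)\mathbf x$ are orthogonal and their sum has length one. So the eigenvalues of $\mathcal DW$ lie in $[\sqrt{1-s^2},1]$, and
$$\|P-Q\|=\|W-I\|\le s+s^2\le2\|Z\|/\gamma.$$
The second estimate follows from $\mathcal DZ=-\mathcal D(Z(W-I))$. □

The next lemma keeps $\|\Lambda\|$ out of all our estimates.

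**Lemma 3.3.** *Let $Y$ be skew-symmetric, $U=(I+\frac12Y)(I-\frac12Y)^{-1}$ and $S=Y\Lambda-\Lambda Y$. Given a matrix $X$, define $G$ by*
$$U^T(\Lambda+X)U-\Lambda=X-S+G.$$
*Then*
$$\|U-I\|\le\|Y\|,\qquad\|G\|\le\|Y\|\,(2\|X\|+\|S\|). \tag{3.1}$$
*If $y:=N_w(Y)\le1/10$, then also*
$$N_w(U-I)\le\tfrac{20}{19}y,\qquad N_w(G)\le\tfrac{10}9y\,\big(2N_w(X)+N_w(S)\big). \tag{3.2}$$

*Proof.* Put $K=(I-\frac12Y)^{-1}$, so that $U-I=2(K-I)=YK$. We have
$$U^T\Lambda U-\Lambda=K^T\big[(I-\tfrac12Y)\Lambda(I+\tfrac12Y)-(I+\tfrac12Y)\Lambda(I-\tfrac12Y)\big]K=-K^TSK.$$
Hence $G=(U^TXU-X)-(K^TSK-S)$. Since $\|K\|\le1$ and $\|U\|=1$, this gives (3.1).

For (3.2), the Neumann series gives $N_w(K-I)\le u:=y/(2-y)$. Thus $N_w(U-I)\le2u\le\frac{20}{19}y$ and
$$N_w(G)\le4u(1+u)N_w(X)+u(2+u)N_w(S)\le\frac{y\,(2N_w(X)+N_w(S))}{(1-y/2)^2}.$$
Finally, $(1-y/2)^{-2}\le10/9$. □

The last lemma will be used to number the eigenvalues. Its proof adapts the switching argument of Sauer and Spencer [17] to several scales. Put
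$$V_k=\max_i\#\{j:\ d(i,j)<2^{k+1}\},\qquad V=\prod_{k\ge0}V_k^{2^{-k-1}}.$$

**Lemma 3.4.** *There is a permutation $\pi$ of $\{1,\dots,n\}$ such that, for each $k\ge0$,*
$$|\pi(i)-\pi(j)|>m_k:=\frac{n}{12\cdot2^kV_k}\qquad\text{whenever }i\ne j\text{ and }d(i,j)<2^{k+1}.$$

*Proof.* Only the finitely many $k$ with $m_k\ge1$ matter. Start from any permutation, and call a pair bad if it violates the assertion. Suppose that $i$ belongs to a bad pair. Call $l$ forbidden if, for one of these $k$ and some $j$ (possibly $i$ or $l$), one of the following holds:

- $d(i,j)<2^{k+1}$ and $|\pi(l)-\pi(j)|\le m_k$;
- $d(l,j)<2^{k+1}$ and $|\pi(i)-\pi(j)|\le m_k$.

The number of forbidden indices is at most $\sum2V_k(2m_k+1)\le\sum6V_km_k<n$. Choose $l$ not forbidden, and exchange $\pi(i)$ and $\pi(l)$. Afterwards neither $i$ nor $l$ belongs to a bad pair; for the pair $\{i,l\}$, use $j=i$ in the first condition. All other pairs are unchanged. After at most $n$ exchanges no bad pair remains. □

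We now present the first main result.

**Theorem 3.1.** *Let $\mathbf c^*$ be a solution. In Algorithm 1, suppose that $J_0$ is invertible, and put $\kappa=\kappa(P_0)$. Assume that*
$$\|I-B_0J_0\|_A\le\mu<1,\qquad\|\mathbf c^0-\mathbf c^*\|_A\le\delta\le\frac{(1-\mu)\gamma}{120\kappa}. \tag{3.3}$$
*Then $q:=\mu+60\kappa\delta/\gamma<1$ and, for each $k=0,1,\dots$,*
$$\|\mathbf c^k-\mathbf c^*\|_A\le\delta\,q^{2^k-1},\qquad\|I-B_kJ_k\|_A\le q^{2^k}. \tag{3.4}$$

*Proof.* Define $\delta_0=\delta$, $r_0=\mu$ and
$$t_k=\kappa\delta_k/\gamma,\qquad\delta_{k+1}=(r_k+45t_k)\delta_k,\qquad r_{k+1}=(r_k+25t_k)^2.$$
Then
$$r_{k+1}+60t_{k+1}=r_k^2+110r_kt_k+3325t_k^2\le(r_k+60t_k)^2.$$
By (3.3), $q\le(1+\mu)/2<1$ and $60t_0\le1-q$. Therefore
$$r_k+60t_k\le q^{2^k},\qquad\delta_k\le\delta q^{2^k-1},\qquad\sum_{k\ge0}t_k\le\frac{t_0}{1-q}\le\frac1{60}. \tag{3.5}$$
In particular, $\delta_k/\gamma\le t_k\le1/60$.

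Put $\mathbf e_k=\mathbf c^k-\mathbf c^*$ and $Z_k=P_k^TA(\mathbf c^*)P_k-\Lambda$. In view of (3.5), it suffices to prove by induction that
$$\|\mathbf e_k\|_A\le\delta_k,\qquad\|Z_k\|\le2\delta_k,\qquad\|R_k\|_A\le r_k,\qquad\|P_k-P_0\|\le\frac5\gamma\sum_{j<k}\delta_j. \tag{3.6}$$
For $k=0$, write $Z_0=(P_0^TA(\mathbf c^0)P_0-\Lambda)-P_0^TL(\mathbf e_0)P_0$. The first term has norm at most $\delta$ by Weyl's inequality, and the second by (2.1). The other three assertions are clear.

Assume (3.6) for some $k$. Then $2\kappa\|P_k-P_0\|\le1/6$, so $\kappa(P_k)\le\frac65\kappa$ by (2.3). Since $B_k=(I-R_k)J_k^{-1}$ and $r_k<1$,
$$\|B_k\mathbf x\|_A\le\tfrac52\kappa\|\mathbf x\|_\infty\quad\text{for each }\mathbf x. \tag{3.7}$$
Lemma 3.2 gives $\|\mathcal DZ_k\|\le8\delta_k^2/\gamma$. From $\mathbf f_k=J_k\mathbf e_k+\operatorname{dg}(Z_k)$ we get $\mathbf e_{k+1}=R_k\mathbf e_k-B_k\operatorname{dg}(Z_k)$. Hence
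$$\|\mathbf e_{k+1}\|_A\le(r_k+20t_k)\delta_k\le\delta_{k+1}\le\delta_k.$$

Next, $M_k=Z_k+H$, where $H=P_k^TL(\mathbf e_{k+1})P_k$. Thus $\|M_k\|\le3\delta_k$, and Lemmas 3.1 and 3.3 give
$$\|P_{k+1}-P_k\|\le\|Y_k\|\le5\delta_k/\gamma. \tag{3.8}$$
This proves the last assertion of (3.6) for $k+1$.

Apply Lemma 3.3 with $Y=Y_k$ and $X=Z_k$. Here $S=M_k-\mathcal DM_k$, so
$$\|S\|\le4\delta_k+8\delta_k^2/\gamma\le4.2\,\delta_k,\qquad\|G\|\le41\delta_k^2/\gamma.$$
Since $Z_{k+1}=Z_k-S+G=\mathcal DZ_k-(H-\mathcal DH)+G$, we obtain
$$\|Z_{k+1}\|\le2(r_k+20t_k)\delta_k+49\delta_k^2/\gamma\le2\delta_{k+1}.$$
Finally, (2.2), (3.7) and (3.8) give $\|B_k(J_{k+1}-J_k)\|_A\le25t_k$. By (2.4), $\|R_{k+1}\|_A\le r_{k+1}$. This completes the induction. □

If the eigenvalues are distinct, an orthogonal $Q$ with $Q^TA(\mathbf c^*)Q=\Lambda$ is unique up to the signs of its columns. So $J_*=J(Q)$ does not depend on $Q$, and neither does $\kappa_*=\kappa(Q)$ when $J_*$ is invertible.

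**Corollary 3.1.** *Suppose that the eigenvalues are distinct and $J_*$ is invertible. If*
$$\|I-B_0J_0\|_A\le\mu<1,\qquad\|\mathbf c^0-\mathbf c^*\|_A\le\delta\le\frac{(1-\mu)\gamma}{128\kappa_*},$$
*then Algorithm 1 satisfies (3.4) with $q=\mu+64\kappa_*\delta/\gamma<1$.*

*Proof.* As above, $\|Z_0\|\le2\delta$. Lemma 3.2 gives $\|P_0-Q\|\le4\delta/\gamma$ for a suitable $Q$. By (2.3), $\kappa(P_0)\le\frac{16}{15}\kappa_*$, and Theorem 3.1 applies. □

**Remark 3.1.** *Take $\|\cdot\|_A=C_0\|\cdot\|$ with $C_0$ large enough for (2.1), and put $C=1+64C_0\kappa_*/\gamma$. If $\|\mathbf c^0-\mathbf c^*\|$ and $\mu$ are at most a small number $\delta'$, then $q\le C\delta'$. Both estimates of [18, Theorem 3.1] follow, with $\tau=C^{-2}$.*

We turn to Algorithm 2. Let the eigenvalues be distinct. Let $\gamma_0\ge\gamma_1\ge\dots>0$ and $\sigma_k\ge0$ be such that, for each $k$,
$$|\lambda_i^*-\lambda_j^*|\ge\gamma_ke^{-\sigma_kd(i,j)}\qquad\text{whenever }i\ne j\text{ and }d(i,j)<\ell_k, \tag{3.9}$$
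and
$$\sigma:=\sum_{k\ge0}\sigma_k<\infty,\qquad\Gamma:=\prod_{k\ge0}\gamma_k^{2^{-k-1}}>0. \tag{3.10}$$
The choice $\gamma_k=\gamma$, $\sigma_k=0$ is always possible. Two other choices are more useful.

- If $\ell_k=2^{k+1}$, take $\sigma_k=0$ and let $\gamma_k$ bound from below the gaps between indices at distance less than $2^{k+1}$.
- Suppose that $d$ is a metric and $|\lambda_i^*-\lambda_j^*|\ge g\,d(i,j)^{-p}$ for $i\ne j$, where $g,p>0$. Take $\sigma_k=p2^{-k-1}$ and $\gamma_k=g(e2^{-k-1})^p$. Since $ue^{1-u}\le1$ for $u\ge0$, (3.9) holds even with $\ell_k=\infty$, and
$$e^{-\sigma}\Gamma=4^{-p}g. \tag{3.11}$$

Let $F_k$ denote the off-diagonal part of $P_k^TA(\mathbf c^k)P_k$. The second main result is as follows.

**Theorem 3.2.** *Assume (3.9) and (3.10). In Algorithm 2, suppose that $J_0$ is invertible, and put $\kappa=\kappa(P_0)$. Let $\varepsilon>0$ satisfy*
$$q:=\frac{240\,e^{\sigma}\kappa\varepsilon}{\Gamma}<1,$$
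*and put $\omega=\gamma_0/(30\kappa\varepsilon)$, so that $\omega>8$. Suppose that*
$$N_\omega(P_0^TL(\mathbf h)P_0)\le\|\mathbf h\|_A\quad\text{for each }\mathbf h\in\mathbb R^n, \tag{3.12}$$
*and that*
$$N_w(F_0)\le\varepsilon w\ \ (1\le w\le\omega),\qquad\|J_0^{-1}\mathbf f_0\|_A\le\varepsilon,\qquad\|I-B_0J_0\|_A\le1/\omega. \tag{3.13}$$
*Then $\{\mathbf c^k\}$ converges to a solution $\mathbf c^*$ and, for each $k=0,1,\dots$,*
$$\|\mathbf c^k-\mathbf c^*\|_A\le3e^\sigma\varepsilon\,q^{2^k-1},\qquad\|I-B_kJ_k\|_A\le q^{2^k}. \tag{3.14}$$

*Proof.* We estimate $F_k$ for a whole interval of weights at once. The largest weight controls the entries left by the cut-off, and the weight $1$ gives the rate of convergence.

*Step 1: the weights.* Put $w_0=\omega$ and
$$a_k=\frac{\gamma_k}{30\kappa\,2^k},\qquad v_k=e^{-\sigma_k}w_k,\qquad w_{k+1}=v_k\Big(\frac{\gamma_{k+1}}{8\gamma_k}\Big)^{2^{-k-1}}.$$
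Then $w_{k+1}<v_k\le w_k$. Let $g_k=\prod_{j<k}\gamma_j^{2^{-j-1}}$. Induction gives
$$w_k^{2^k}=8\gamma_k\Big(\frac{g_k\exp(-\sum_{j<k}\sigma_j)}{240\kappa\varepsilon}\Big)^{2^k}.$$
Since $\{\gamma_k\}$ is nonincreasing, $\Gamma\le g_k\gamma_k^{2^{-k}}$ and $\gamma_k^{1-2^{-k}}\le g_k$. Together these imply $\Gamma^{1-2^{-k}}\le g_k$. Consequently
$$w_k^{-2^k}\le\tfrac18q^{2^k},\qquad a_kw_k^{-2^k}\le2^{-k}e^\sigma\varepsilon\,q^{2^k-1}. \tag{3.15}$$
In particular, all $w_k$ and $v_k$ exceed $1$.

*Step 2: the induction hypothesis.* We claim that, for each $k$, the matrix $J_k$ is invertible and
$$N_{w_k}(Y_j)\le\frac{2^{-j}}{10\kappa}\quad(j<k), \tag{3.16}$$
$$N_w(F_k)\le a_k(w/w_k)^{2^k}\quad(1\le w\le w_k), \tag{3.17}$$
$$\|J_k^{-1}\mathbf f_k\|_A\le a_kw_k^{-2^k},\qquad\|R_k\|_A\le w_k^{-2^k}. \tag{3.18}$$
For $k=0$ this is (3.13), because $a_0/w_0=\varepsilon$.

We record two consequences of (3.16) alone. By (3.1), it gives $\|P_k-P_0\|\le1/(5\kappa)$. So $J_k$ is invertible by (2.3), and
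$$\kappa(P_k)\le\tfrac53\kappa. \tag{3.19}$$
By (3.2), it also gives $N_{w_k}(P_0^TP_k)\le e^{4/19}$. Since $e^{8/19}<5/3$, (3.12) yields
$$N_{w_k}(P_k^TL(\mathbf h)P_k)\le\tfrac53\|\mathbf h\|_A. \tag{3.20}$$

*Step 3: the matrices $M_k$ and $Y_k$.* Assume the claim for $k$, and put $\mathbf z=J_k^{-1}\mathbf f_k$. Then
$$\mathbf c^{k+1}=\mathbf c^k-(I-R_k)\mathbf z,\qquad\operatorname{dg}(M_k)=J_kR_k\mathbf z,\qquad\|R_k\|_A\le\tfrac18.$$
The off-diagonal part of $M_k$ is that of $F_k-P_k^TL((I-R_k)\mathbf z)P_k$. Hence, for $1\le w\le w_k$, (2.2) and (3.20) give
$$N_w(M_k)\le N_w(F_k)+\big(\tfrac18+\tfrac53\cdot\tfrac98\big)\|\mathbf z\|_A\le3a_k(w/w_k)^{2^k}. \tag{3.21}$$
Now let $1\le w\le v_k$ and $\theta=(w/v_k)^{2^k}\le1$. By (3.9) and (3.21),
$$N_w(Y_k)\le\gamma_k^{-1}N_{we^{\sigma_k}}(M_k)\le\frac{2^{-k}\theta}{10\kappa}. \tag{3.22}$$
As the weights decrease, this proves (3.16) for $k+1$. Thus $J_{k+1}$ is invertible, and (3.19) holds for $k+1$.

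*Step 4: the new off-diagonal part.* Apply Lemma 3.3 with $Y=Y_k$ and $X=M_k$:
$$P_{k+1}^TA(\mathbf c^{k+1})P_{k+1}-\Lambda=M_k-S+G. \tag{3.23}$$
Here $S$ consists of the off-diagonal entries of $M_k$ with $d(i,j)<\ell_k$. So $N_w(S)\le N_w(M_k)\le3a_k\theta$, and (3.2) and (3.22) give
$$N_w(G)\le a_k\theta^2/\kappa. \tag{3.24}$$
The off-diagonal part of $M_k-S$ is supported where $d(i,j)\ge2^{k+1}$. Its $N_w$-norm is therefore at most
$$(w/w_k)^{2^{k+1}}N_{w_k}(M_k)\le3a_k\theta^2.$$
It follows that
$$N_w(F_{k+1})\le4a_k\theta^2=a_{k+1}(w/w_{k+1})^{2^{k+1}},$$
which proves (3.17) for $k+1$.

*Step 5: the new diagonal part and the new inverse.* Take $w=1$, so that $\theta=v_k^{-2^k}\ge w_k^{-2^k}$. By (2.2), (3.1), (3.19) and (3.22),
$$\|J_i^{-1}(J_{k+1}-J_k)\|_A\le\theta/3\qquad(i=k,k+1).$$
In particular, $\|J_{k+1}^{-1}J_k\|_A\le4/3$. By (3.23), $\mathbf f_{k+1}=J_kR_k\mathbf z+\operatorname{dg}(G)$. Using (3.18) and (3.24), we get
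$$\|J_{k+1}^{-1}\mathbf f_{k+1}\|_A\le\tfrac43a_k\theta^2+\tfrac53a_k\theta^2\le a_{k+1}w_{k+1}^{-2^{k+1}}.$$
Since $B_k=(I-R_k)J_k^{-1}$, (2.4) gives
$$\|R_{k+1}\|_A\le\big(\theta+\tfrac98\cdot\tfrac\theta3\big)^2\le2\theta^2\le w_{k+1}^{-2^{k+1}}.$$
The induction is complete.

*Step 6: the limit.* By (3.15) and (3.18),
$$\|\mathbf c^{k+1}-\mathbf c^k\|_A\le\tfrac98\,2^{-k}e^\sigma\varepsilon\,q^{2^k-1},\qquad\|R_k\|_A\le q^{2^k}.$$
Summation gives a limit $\mathbf c^*$ and (3.14). Moreover,
$$\|P_k^TA(\mathbf c^k)P_k-\Lambda\|\le\|\mathbf f_k\|_\infty+N_1(F_k)\le2a_kw_k^{-2^k}\longrightarrow0.$$
By continuity of the eigenvalues, $\mathbf c^*$ is a solution. □

For sparse families in the normal form of the classical solvability theorems, the hypotheses become simple.

**Corollary 3.2.** *Suppose that $\operatorname{dg}(A(\mathbf c))=\mathbf c$ for all $\mathbf c$, and that $[A(\mathbf c)]_{ij}=0$ whenever $d(i,j)>1$. Assume (3.9) and (3.10). Let $\varepsilon>0$ satisfy $q:=250e^\sigma\varepsilon/\Gamma<1$ and*
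$$N_1(A(\boldsymbol\lambda^*)-\Lambda)\le\varepsilon,\qquad N_1(L(\mathbf h)-\operatorname{Diag}(\mathbf h))\le\frac{\varepsilon}{\gamma_0}\|\mathbf h\|_\infty\quad\text{for each }\mathbf h.$$
*Then Algorithm 2 with $\mathbf c^0=\boldsymbol\lambda^*$ and $P_0=B_0=I$ converges to a solution $\mathbf c^*$, and $\|\mathbf c^k-\mathbf c^*\|_\infty\le3e^\sigma\varepsilon q^{2^k-1}$.*

*Proof.* Take $\|\mathbf h\|_A=\frac{25}{24}\|\mathbf h\|_\infty$. Then $J_0=I$, $\kappa=25/24$, $\mathbf f_0=\mathbf 0$, $R_0=0$ and $N_w(F_0)\le\varepsilon w$. Moreover,
$$N_\omega(L(\mathbf h))\le(1+\omega\varepsilon/\gamma_0)\|\mathbf h\|_\infty\le\tfrac{31}{30}\|\mathbf h\|_\infty\le\|\mathbf h\|_A.$$
This gives (2.1) and (3.12), so Theorem 3.2 applies. □

The numbering of the eigenvalues is at our disposal. For additive problems, this yields a criterion with no arithmetic condition on the spectrum. The diagonal of $A_0$ can be absorbed into $\mathbf c$, so we take it to be zero.

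**Corollary 3.3.** *Let $A(\mathbf c)=A_0+\operatorname{Diag}(\mathbf c)$ with $\operatorname{dg}(A_0)=\mathbf 0$. Let $d$ be the distance in the graph of $A_0$, with $d=n$ between different components. Suppose that the eigenvalues are distinct, and let $\lambda_i^*$ be the $\pi(i)$th smallest, with $\pi$ from Lemma 3.4. Then Algorithm 2 with $\ell_k=2^{k+1}$, $\mathbf c^0=\boldsymbol\lambda^*$ and $P_0=B_0=I$ converges R-quadratically to a solution if*
$$N_1(A_0)<\frac{n\gamma}{6000\,V}.$$
*Furthermore:*

(i) *If $[A_0]_{ij}=0$ for $|i-j|>b$, where $b\ge1$, then $V\le8b$. In this case the conclusion also holds with all $\ell_k=\infty$, provided that $N_1(A_0)<n\gamma/(192000\,b)$.*

(ii) *If all degrees of the graph are at most $\Delta$, where $2\le\Delta\le n$, then $V\le\Delta^2(\log_\Delta n)^{\log_2\Delta}$.*

*Proof.* We have $|\lambda_i^*-\lambda_j^*|\ge\gamma|\pi(i)-\pi(j)|$. So (3.9) holds with $\sigma_k=0$ and $\gamma_k=\gamma m_k$. Since $\sum k2^{-k-1}=1$, this gives $\Gamma=n\gamma/(24V)$, and Corollary 3.2 applies.

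In case (i), $V_k\le b2^{k+2}$, whence $V\le8b$. For $i\ne j$, choosing $k$ with $2^k\le d(i,j)<2^{k+1}$ gives
$$|\lambda_i^*-\lambda_j^*|\ge\frac{n\gamma}{48b}\,d(i,j)^{-2}.$$
The assertion for $\ell_k=\infty$ now follows from (3.11) and Corollary 3.2.

In case (ii), $V_k\le\min\{n,\Delta^{2^{k+1}}\}$. With $K=\lceil\log_2\log_\Delta n\rceil$ we get $V\le\Delta^Kn^{2^{-K}}\le\Delta^{K+1}$, which implies the stated bound. □

## 4 Examples

This section examines the sharpness of the criteria by exact examples. We report no machine experiments, and we have not optimized the absolute constants.

**Example 4.1 (the radius in Corollary 3.1).** We show that, for every $n\ge2$, $\gamma>0$, $\kappa_*\ge2$ and $\mu\in[0,1)$, Algorithm 1 can fail to converge to $\mathbf c^*$ although
$$\|I-B_0J_0\|_A\le\mu,\qquad\|\mathbf c^0-\mathbf c^*\|_A\le\frac{4(1-\mu)\gamma}{\kappa_*}.$$
We use $\|\mathbf h\|_A=\|L(\mathbf h)\|$. By scaling, we may take $\gamma=2$. We may also take $n=2$, since one can append uncoupled diagonal parameters with distant eigenvalues and exact initial values.

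Put $a=1/\kappa_*\le1/2$, $b=\sqrt{1-a^2}$ and
$$A(\mathbf c)=\begin{pmatrix}c_1+b&c_2\\c_2&c_1-b\end{pmatrix},\qquad\boldsymbol\lambda^*=(-1,1)^T,\qquad\mathbf c^*=(0,a)^T.$$
Then $\|\mathbf h\|_A=|h_1|+|h_2|$ and $\|J_*\mathbf h\|_\infty=|h_1|+a|h_2|$, so $\kappa_*$ has the prescribed value. The point $(0,-a)^T$ is another solution, at distance $\gamma/\kappa_*$. Started there with $B_0=J_0^{-1}$, the method does not move. This settles the case $\mu\le3/4$.

Let $\mu>3/4$. Consider iterates with $\mathbf c^k=(0,x_k)^T$ and
$$P_k=\begin{pmatrix}-\sin\frac{\alpha_k}2&\cos\frac{\alpha_k}2\\ \cos\frac{\alpha_k}2&\sin\frac{\alpha_k}2\end{pmatrix},\qquad B_k=\begin{pmatrix}1&0\\0&\beta_k\end{pmatrix}\begin{pmatrix}1&-1\\1&1\end{pmatrix}^{-1}.$$
Algorithm 1 preserves this form and reads
$$\begin{aligned}x_{k+1}&=x_k-\beta_k(x_k\sin\alpha_k+b\cos\alpha_k-1),\\ \alpha_{k+1}&=\alpha_k+4\arctan\tfrac14(x_{k+1}\cos\alpha_k-b\sin\alpha_k),\\ \beta_{k+1}&=\beta_k(2-\beta_k\sin\alpha_{k+1}).\end{aligned}$$
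For $0\le\delta\le a/2$ take $x_0=a-\delta$, and put $\nu=\sqrt{x_0^2+b^2}$. The eigenvectors of $A(\mathbf c^0)$ correspond to $\alpha_0\in(0,\pi/6]$ with $\sin\alpha_0=x_0/\nu\le a$. Choose $\beta_0=(1+\mu)/\sin\alpha_0$, so that $\|I-B_0J_0\|_A=\mu$.

The first step has length
$$s=x_1-x_0=(1+\mu)\,\frac{\nu}{1+\nu}\,\frac{a+x_0}{x_0}\,\delta.$$
The two fractions lie in $[0.46,0.5]$ and $[2,3]$, so $1.6\,\delta\le s\le3\delta\le3/4$. Hence
$$\alpha_1-\alpha_0=4\arctan(\tfrac14s\cos\alpha_0)\in[0.85s,\,s].$$
Since $\cos(\pi/6+3/4)>1/4$, we get $\sin\alpha_1-\sin\alpha_0\ge\delta/3$. As $\beta_0\ge7/(4a)$,
$$\beta_0\sin\alpha_1\ge1+\mu+\frac{\delta}{2a}.$$
The left side is continuous in $\delta$ and equals $1+\mu<2$ at $\delta=0$. It therefore equals $2$ for some $\delta$ with
$$0<\delta\le2(1-\mu)a=(1-\mu)\gamma/\kappa_*.$$
For this $\delta$ we have $\beta_1=0$. Then $x_k=x_1\ge a+0.6\,\delta$ for all $k\ge1$, and the method stalls at a point that is not a solution.

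Thus the best radius depending only on $\mu$, $\gamma$ and $\kappa_*\ge2$ lies between $1/128$ and $4$ times $(1-\mu)\gamma/\kappa_*$.

**Example 4.2 (the mean gap $\Gamma$).** Let $n=2^m$ with $m\ge1$. Let $\gamma_0,\dots,\gamma_{m-1}$ be any positive numbers with $\gamma_{k+1}\le\gamma_k/3$ for $k<m-1$, and put $\gamma_k=\gamma_{m-1}$ for $k\ge m$. Use the indices $0,\dots,n-1$ and $d(i,j)=|i-j|$.

Define $D_m=0$ and $D_k=\gamma_k+2D_{k+1}$ for $k<m$. Backward induction gives $D_k\le3\gamma_k$. For $i=\sum_{k<m}i_k2^k$ with $i_k\in\{0,1\}$, put
$$\lambda_i^*=\sum_{k<m}i_k(D_k-D_{k+1}).$$
Dyadic spectra of this kind occur in [16]. If $k$ is the lowest binary position in which $i$ and $j$ differ, then
$$\gamma_k\le|\lambda_i^*-\lambda_j^*|\le D_k\le3\gamma_k. \tag{4.1}$$
So (3.9) holds with $\ell_k=2^{k+1}$ and $\sigma_k=0$.

Consider the additive problem in which $A_0$ is tridiagonal, with zero diagonal and all entries next to the diagonal equal to $t$. By Corollary 3.2, Algorithm 2 converges if $N_1(A_0)<\Gamma/250$. We claim that *no solution exists if $N_1(A_0)>6\Gamma$.* The argument is a finite form of the potential-theoretic constraint on spectra of Jacobi matrices (cf. [9]).

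Let $\chi(x)=\prod_{j<n/2}(x-\lambda_j^*)$, and fix $i\ge n/2$. For each $k\le m-2$, exactly $2^{m-k-2}$ indices $j<n/2$ first differ from $i$ in position $k$. One index first differs in position $m-1$. By (4.1),
$$|\chi(\lambda_i^*)|\le3^{n/2}\gamma_{m-1}\prod_{k\le m-2}\gamma_k^{2^{m-k-2}}=(3\Gamma)^{n/2}.$$
For $i<n/2$ we have $\chi(\lambda_i^*)=0$. So any solution satisfies $\|\chi(A(\mathbf c^*))\|\le(3\Gamma)^{n/2}$. Since $\chi$ is monic of degree $n/2$ and $A(\mathbf c^*)$ is tridiagonal, the $(0,n/2)$ entry of $\chi(A(\mathbf c^*))$ equals $t^{n/2}$. Hence $|t|\le3\Gamma$ and $N_1(A_0)\le2|t|\le6\Gamma$, as claimed.

On this family, therefore, no method can improve the threshold of Corollary 3.2 by more than the factor $1500$. The difference between $\Gamma$ and $\gamma$ can be very large. For $\gamma_k=3^{-k}\exp(-2^{k/2})$, $k<m$, one has $\Gamma>1/17$ for every $n$, whereas $\gamma\le\exp(-\sqrt{n/2})$.

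**Example 4.3 (the factor $n$ in Corollary 3.3).** Let the eigenvalues be equally spaced with step $\gamma$. An off-diagonal entry of a symmetric matrix is at most half the spread of its spectrum in absolute value. So an additive problem of bandwidth $b$ with $\operatorname{dg}(A_0)=\mathbf 0$ can be solvable only if $N_1(A_0)\le b(n-1)\gamma$. For fixed $b$, the order $n\gamma$ in Corollary 3.3 is thus optimal. Because of its constant, that corollary improves on the classical conditions only for large $n$.
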